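# When Do Base-Stock Levels Decrease in the Stock of Substitutes? Dynamic Pricing with Additive Noise and More Than Two Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-period pricing and inventory model of Song and Xue with additive demand noise. Their Property D states that optimal base-stock levels decrease in the inventories of other products. They proved it for the optimal policy with two products, and for the myopic policy with any number. We prove it for the optimal policy, with any number of products and periods, in two cases. The first is linear substitutable demand with constant or nonincreasing diversion ratios. The second is a stationary logit system with total market share at most 1/8. Both results require that the market-share constraints do not bind. Both also require a Veinott-type condition, which in a stationary system says only that demand is nonnegative. The noise may be arbitrarily dependent across products. Under the same hypotheses, the value function is submodular, order quantities decrease in every inventory level, and the Pooling Algorithm is exact. Two counterexamples mark the limits. Without the Veinott-type condition, Property D can fail as soon as one product has two substitutes. Without a bound on market share, it can fail in a stationary logit system.

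**Keywords:** Inventory; Dynamic Pricing; Substitution; Monotone Policies; M-matrices; Invariant Cones.

## 1 Introduction

A retailer with too much of one product cuts its price, which draws demand from the substitutes. One therefore expects the retailer to order less of them. This paper asks when that expectation is correct over many periods.

Song and Xue (2007) showed that an optimal policy consists of a not-to-order list, order-up-to levels and market shares (their Theorem 2). Their branching algorithm for finding the list may visit all $2^J$ subsets of the $J$ products. If the order-up-to levels decrease in the inventories on the list (Property D), their Pooling Algorithm needs at most $J+1$ subsets.

They proved Property D for $J=2$ with additive noise (Propositions 7 and 8), and for the myopic policy (Corollary 4). For the optimal policy with $J>2$, their criteria involve the unknown value function. The obstacle, which they point out, is that inverse M-matrices are not closed under addition, so their induction does not survive an expectation. We replace that class by convex cones of matrices that are invariant under the pricing step.

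Sections 3 and 4 give the model and our two standing hypotheses: a Veinott-type condition and nonbinding share constraints. We show that the first hypothesis removes the ordering constraint from the dynamic program.

Section 5 proves Property D for all $J$ under linear demand with nonincreasing diversion ratios (Theorem 1). It also shows that the two-product result of Song and Xue does not extend to three products without an added condition (Theorem 2).

Section 6 treats stationary logit systems. Property D holds for all $J$ if the total share is at most $1/8$ (Theorem 3), and can fail without such a bound (Theorem 4). Section 7 concludes. Proofs are in the Appendix.

## 2 Related Literature

Federgruen and Heching (1999) characterized joint pricing and ordering for one product. Zhu and Thonemann (2009), Ceryan et al. (2013) and Ceryan (2019) obtained monotone policies for two substitutes. Chen et al. (2013) proved a preservation theorem for supermodularity with two-dimensional parameters. The journal version of Song and Xue's paper (Song et al.) also reports sufficient conditions for decreasing base-stock levels. We could consult only its abstract, so our comparisons and numbered references are to the working paper.

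For many products with exogenous demand, Veinott (1965) and Ignall and Veinott (1969) gave conditions for the optimality of myopic policies. Our Assumption 2 adapts Veinott's condition, and Theorem 1(b) is the "substitute property" of Ignall and Veinott. Chen and Li (2021, 2024) derived nonincreasing solutions from M$^\natural$-convexity and S-convexity, and applied these notions to the classical multiproduct model. In our model the markdown on an overstocked product depends on the future, so the value function itself must be controlled. Theorem 4 shows that it can lose the substitute property even with stationary data.

The market-share formulation, the safety-stock variables and the Pooling Algorithm are due to Song and Xue. Their equation (21) is the Hessian form of our one-period map, a parallel sum in the sense of Anderson and Duffin (1969). Positivity of M-matrix inverses and Nagumo's invariance theorem are classical. To our knowledge, the use of the two cones below in this problem, and Theorems 1–4, are new.

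## 3 Demand Model and Preliminaries

Vectors are ordered componentwise, and $\vee,\wedge$ denote the componentwise maximum and minimum. $A(S)$ is the principal submatrix of $A$ on $S$. A *Z-matrix* has nonpositive off-diagonal entries. An *M-matrix* is a Z-matrix with a nonnegative inverse. A Z-matrix whose real eigenvalues are all positive is an M-matrix (Horn and Johnson 1991, Theorem 2.5.3).

### 3.1 General Demand Model

There are $J\ge2$ products and $T$ periods, with discount factor $\beta\in(0,1]$. In period $t$ the retailer chooses market shares $q\in Q_t$, and demand is $\mu_tq+\varepsilon_t$ with $\mu_t>0$. This is the Additive-I model of Song and Xue. The vectors $\varepsilon_t$ are integrable, have mean zero and are independent across periods. Their laws are otherwise arbitrary.

Expected revenue is $\mu_tr_t(q)$. The unit purchasing, holding and backlog costs are $c_t,h_t,b_t$, and terminal stock is valued at $c_{T+1}$.

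**Assumption 1.** $Q_t$ is compact and convex with nonempty interior. The function $r_t$ is continuous and strictly concave on $Q_t$, and differentiable in its interior. Also $-h_{jt}<c_{jt}-\beta c_{j,t+1}<b_{jt}$ for all $j,t$.

We use expected demand $z=\mu_tq\in Z_t=\mu_tQ_t$ as the control, and put
$$\rho_t(z)=c_t\cdot z-\beta\mu_tr_t(z/\mu_t).$$
Let $\zeta_t(\gamma)$ be the solution of $\nabla\rho_t(z)=\gamma$, ignoring the constraint $z\in Z_t$. Its Jacobian is
$$U_t=(\mu_t/\beta)\,[-\nabla^2r_t]^{-1}.$$
Song and Xue's substitutability condition (their Assumption 3) says that $U_t$ is an M-matrix. In both special cases below, $\zeta_t$ is defined on all of $\mathbb R^J$ and $U_t$ is a symmetric positive definite M-matrix.

### 3.2 Special Case 1: Linear Demand Model

By the *linear model* we mean that each $r_t$ is quadratic, each $U_t$ is an M-matrix, and the *diversion ratios* $-U_{ik,t}/U_{ii,t}$, $i\ne k$, are nonincreasing in $t$.

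The main example is $q=\bar q_t-Mp$, where $p$ is the price vector and $M$ is a fixed symmetric M-matrix. Then $U_t=\mu_tM/(2\beta)$, and the prices that induce $\zeta_t(\gamma)$ are
$$p=\tfrac12\big(M^{-1}\bar q_t+(c_t-\gamma)/\beta\big).\tag{1}$$

### 3.3 Special Case 2: Multinomial Logit Model

We consider this model with time-independent data. Let $q_0=1-\sum_jq_j$. Prices are $p_j=\Theta_j+\ln(q_0/q_j)$, so $\partial r/\partial q_j=p_j-1/q_0$. Hence $q=\zeta(\gamma)/\mu$ satisfies
$$q_j=\varphi(q_0)\,v_j(\gamma_j),\qquad \varphi(q_0)=q_0e^{-1/q_0},\qquad v_j(\gamma_j)=e^{\Theta_j+(\gamma_j-c_j)/\beta}.\tag{2}$$
Here $q_0$ solves $(1-q_0)/\varphi(q_0)=\sum_jv_j(\gamma_j)$, whose left side is decreasing in $q_0$. Inverting $-\nabla^2r=\mathrm{Diag}(1/q_j)+(q_0^{-1}+q_0^{-2})\mathbf 1\mathbf 1^\top$ gives
$$U(\gamma)=\frac\mu\beta\big(\mathrm{Diag}(q)-\kappa qq^\top\big)=\frac{\mu}{\beta\kappa}\big(\mathrm{Diag}(w)-ww^\top\big),\tag{3}$$
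where $\kappa=1+q_0$ and $w=\kappa q$. Note that $\sum_jw_j=1-q_0^2$.

## 4 Joint Inventory and Pricing Decisions

### 4.1 Dynamic Programming Formulation

Let $x$ and $y\ge x$ be the inventories before and after ordering. Define $\ell_t(s)=\sum_j\ell_{jt}(s_j)$, where
$$\ell_{jt}(s_j)=(c_{jt}-\beta c_{j,t+1})s_j+E\big[h_{jt}(s_j-\varepsilon_{jt})^++b_{jt}(s_j-\varepsilon_{jt})^-\big].$$
Song and Xue's value function is $V_t=-W_t$, where $W_{T+1}=0$ and
$$W_t(x)=\min_{y\ge x,\ z\in Z_t}\{\rho_t(z)+\ell_t(y-z)+F_t(y-z)\},\qquad F_t(s)=\beta EW_{t+1}(s-\varepsilon_t).\tag{4}$$
The *relaxed problem* for a list $L$ replaces $y\ge x$ by $y_L=x_L$. Write $y^*_t(x_L)$ for its smallest optimal $y$. **Property D** states that $y^*_{jt}(x_L)$ is nonincreasing in $x_L$ for $j\notin L$.

Let $\sigma_{jt}$ be the smallest minimizer of $\ell_{jt}$, the myopic safety stock. Put $\underline y_{jt}=\sigma_{jt}+\min_{z\in Z_t}z_j$.

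**Assumption 2 (Veinott-type condition).** For $t<T$, $\ \sigma_t-\varepsilon_t\le\underline y_{t+1}$ almost surely.

Call the system *stationary* if its data, including the law of $\varepsilon_t$, do not depend on $t$. Assumption 2 then says exactly that demand is nonnegative for every $q\in Q$. It also holds whenever the safety stocks are nondecreasing in $t$ and $\mu_{t+1}q+\varepsilon_t\ge0$ on $Q_{t+1}$.

### 4.2 Optimal Policy and Algorithm

Put
$$\hat\ell_t(s)=\ell_t(s\vee\sigma_t),\qquad \lambda_t=c_t-\beta c_{t+1}+h_t,\qquad \Lambda_t=\sum_{u=t}^T\beta^{u-t}\lambda_u.$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) The value function satisfies*
$$W_t(x)=\min_{z\in Z_t}\{\rho_t(z)+\hat\ell_t(x-z)+F_t(x-z)\}.\tag{5}$$
*The minimizer $z$ is unique, and the smallest optimal $y$ in (4) is $x\vee(\sigma_t+z)$.*

*(b) $W_t$ is convex, with slopes in coordinate $j$ between $0$ and $\Lambda_{jt}$. Both $W_t(x)$ and the decision in (a) depend only on $x\vee\underline y_t$.*

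*(c) If product $j$ is not overstocked in period $t$, meaning $x_j\le\sigma_{jt}+z_j$, then almost surely it is never overstocked later.*

By "the optimal policy" we always mean the one with the smallest optimal $y$.

**Definition 1.** A state is *regular* in period $t$ if the optimal shares, starting from that state, almost surely lie in the interior of $Q_u$ in every period $u\ge t$. A relaxed problem is *regular* if its optimal shares are interior and, when $t<T$, the resulting next state is almost surely regular.

Song and Xue's proofs of Property D also use interiority, since their first-order conditions carry no multipliers for $Q_t$. It can be checked from the data as follows.

**Proposition 1.** *Consider the linear or logit model under Assumptions 1 and 2.*

*(a) If $\zeta_t(\gamma)\in\operatorname{int}Z_t$ for all $t$ and all $0\le\gamma\le\Lambda_t$, then every state is regular. If this holds for all $c_t-\beta c_{t+1}-b_t\le\gamma\le\Lambda_t$, then so is every relaxed problem.*

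*(b) Suppose the system is stationary and demand is almost surely at least $d>0$ for every $q\in Q$. Let $n\ge0$ be an integer. If $\zeta(\gamma)\in\operatorname{int}Z$ for all $0\le\gamma\le n\lambda$, then every state $x\le\sigma+nd$ is regular in every period, whatever the horizon.*

**Algorithm 1 (Pooling Algorithm of Song and Xue).** Start with $L=\emptyset$. Solve the relaxed problem for $L$, and let $A=\{j\notin L:x_j>y^*_{jt}(x_L)\}$. If $A$ is empty, return this solution. Otherwise replace $L$ by $L\cup A$ and repeat.

## 5 Monotonicity Property of the Optimal Policy

**Theorem 1.** *Consider the linear model under Assumptions 1 and 2, with any $J$ and $T$. Let $X=\{x:x\le\bar x\}$, with $\bar x\in(-\infty,\infty]^J$, consist of states that are regular in period $t$.*

*(a) $V_t$ is differentiable and submodular on $X$.*

*(b) The optimal order quantity of each product is nonincreasing in $x\in X$. In particular, the not-to-order list grows with $x$.*

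*(c) For every $x\in X$, Algorithm 1 returns an optimal decision after solving at most $J+1$ relaxed problems.*

*(d) (Property D) Let $L$ be any list and $x_L\le x'_L$. If the relaxed problem is regular along the segment joining them, then $y^*_{jt}(x_L)\ge y^*_{jt}(x'_L)$ for all $j\notin L$.*

**Corollary 1.** *In the setting of Theorem 1, raising $x_k$ within $X$ weakly raises the share of product $k$ and weakly lowers every other share. If $q=\bar q_t-Mp$ as in Section 3.2, it weakly lowers every price, and each product that is ordered keeps its myopic price, given by (1) with $\gamma=0$.*

### Invariant Cones

Let $U$ be symmetric positive definite and $B$ symmetric positive semidefinite. Define
$$\Phi_U(B)=B(I+UB)^{-1}.$$
With $N=U^{1/2}BU^{1/2}$, this equals $U^{-1/2}N(I+N)^{-1}U^{-1/2}$. So $\Phi_U(B)$ is symmetric and $0\preceq\Phi_U(B)\preceq U^{-1}$. In smooth cases, $\Phi_{U_t}$ maps the Hessian of $\hat\ell_t+F_t$ to that of $W_t$.

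Call $\mathcal C$ a *$U$-invariant cone* if it is a closed convex cone of symmetric positive semidefinite matrices, contains the nonnegative diagonal matrices, and satisfies $\Phi_U(\mathcal C)\subseteq\mathcal C$.

**Lemma 2.** *Let $U$ be a symmetric positive definite M-matrix. Then*
$$\mathcal C(U)=\{K\succeq0:\ K\ge0\text{ entrywise, and }UK\text{ is a Z-matrix}\}$$
*is a $U$-invariant cone. If no diversion ratio of $U'$ exceeds the corresponding ratio of $U$, then $\mathcal C(U')\subseteq\mathcal C(U)$.*

The condition on $UK$ says that extra stock of one product reduces the sales of the others. It is linear in $K$, so it survives expectations.

### Failure without the Veinott-Type Condition

For $J=2$, Song and Xue do not need Assumption 2. For $J\ge3$ it cannot be dropped.

**Theorem 2.** *Let $J\ge3$, and fix $\beta$, $\mu$, $c\ge0$ and $r$. Let $q^0>0$ solve $\beta\nabla r(q^0)=c$, with $r$ of class $C^2$ near $q^0$. Suppose $[-\nabla^2r(q^0)]^{-1}$ is an M-matrix whose entries $(1,2)$ and $(2,3)$ are negative. Then there is a two-period system with these data, satisfying Assumption 1, such that:*

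*(a) Only the noise law changes over time, the noise is independent across products, and demand is nonnegative on $Q$.*

*(b) $y^*_{3,1}(x_1)$ is strictly increasing in $x_1$ on an interval on which the relaxed problem for $L=\{1\}$ is regular.*

*(c) Algorithm 1 returns a suboptimal decision at some regular state.*

The theorem covers both linear and logit demand. In the example, product 2 may later be overstocked together with product 1 or with product 3, but rarely with both. More stock of product 1 lowers the base-stock level of product 2, and this raises that of product 3.

## 6 Stationary Analysis

Under logit demand the diversion ratios depend on the state, so Lemma 2 no longer suffices.

**Theorem 3.** *Consider a stationary logit system under Assumptions 1 and 2, with any $J$ and $T$. Suppose $\sum_jq_j\le1/8$ on $Q$. Then conclusions (a)–(d) of Theorem 1 hold, under the regularity hypotheses stated there.*

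By regularity, the bound $1/8$ is not an active constraint. It describes the range in which the optimal policy operates. The proof uses a second cone.

**Lemma 3.** *Let $a\in\mathbb R^J$ be positive. Let $U$ be a positive linear combination, or an integral with positive weights, of matrices $\mathrm{Diag}(w)-ww^\top$ with $a/4\le w\le a/2$ and $\sum_jw_j\le1/4$. Then*
$$\mathcal K(a)=\{K\succeq0:\ 0\le K_{ik}\le a_kK_{kk}\text{ for all }i\ne k\}$$
*is a $U$-invariant cone.*

Some bound on the total share is needed.

**Theorem 4.** *There is a stationary logit system with $J=5$ and $T=2$ that satisfies Assumptions 1 and 2, in which every state is regular, but $V_1$ is not submodular and Property D fails. At some state, the optimal order for product 5 strictly increases with the inventory of product 1.*

## 7 Concluding Remarks

With additive noise, nonbinding share constraints and the Veinott-type condition, Property D holds for any number of products in the linear model and in stationary logit systems with total share at most $1/8$. Neither the Veinott-type condition nor the share bound can simply be removed.

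Three questions remain open here. We do not know the best share bound in Theorem 3; the example in Theorem 4 has total share close to one. We do not treat binding share constraints. Nor do we treat noise that scales with the market shares.

## Appendix

### Proof of Lemma 1

We use backward induction. By (b) for period $t+1$, $F_t$ is convex and nondecreasing. By Assumption 2, $(s-\varepsilon_t)\vee\underline y_{t+1}$ is unchanged when $s$ is replaced by $s\vee\sigma_t$. Hence
$$F_t(s)=F_t(s\vee\sigma_t).\tag{6}$$
For $t=T$ this is trivial.

Fix $z$. On $\{s\ge x-z\}$, the smallest minimizer of $\ell_t$ is $(x-z)\vee\sigma_t$. By (6) and monotonicity, this point also minimizes $F_t$ there. So it is the smallest minimizer of the sum, which gives (5). Strict convexity of $\rho_t$ gives uniqueness.

Convexity and the slope bounds follow from (5), since $\hat\ell_{jt}$ has slopes in $[0,\lambda_{jt}]$. If $x_j\le\underline y_{jt}$, then $x_j-z_j\le\sigma_{jt}$ for every $z\in Z_t$. So neither the objective in (5) nor $x\vee(\sigma_t+z)$ depends on $x_j$ in this range. This proves (b).

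A product that is not overstocked starts the next period at $\sigma_{jt}-\varepsilon_{jt}\le\underline y_{j,t+1}$, which proves (c). ∎

### Optimality Conditions

Under Assumptions 1 and 2, we can treat (5) and the relaxed problems together. Put
$$\ell^L_t=\sum_{j\in L}\ell_{jt}+\sum_{j\notin L}\hat\ell_{jt},$$
and let $P^L_t(x)$ be problem (5) with $\hat\ell_t$ replaced by $\ell_t^L$. The case $L=\emptyset$ is (5).

By the argument for Lemma 1, the relaxed problem for $L$ is $P_t^L(x)$ with $x_j=\underline y_{jt}$ for $j\notin L$. Its solution satisfies
$$y^*_{jt}(x_L)=\sigma_{jt}+z_j\qquad(j\notin L).\tag{7}$$

Let $z$ solve $P_t^L(x)$, and put $s=x-z$. Call this instance *regular* if $z$ is interior and, when $t<T$, the state $s-\varepsilon_t$ is almost surely regular. This agrees with Definition 1, because by Lemma 1(b) and Assumption 2 the next decision depends on $s$ only through $s\vee\sigma_t$.

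At a regular instance, define the *shadow price* $\gamma=\nabla\rho_t(z)$, so that $z=\zeta_t(\gamma)$.

If $L=\emptyset$, then for $x'$ near $x$,
$$W_t(x')\le\rho_t(z+x'-x)+\hat\ell_t(s)+F_t(s),$$
with equality at $x'=x$. So the convex function $W_t$ is differentiable at $x$, and $\nabla W_t(x)=\gamma\ge0$.

Applying this in period $t+1$ and using dominated convergence, $F_t$ is differentiable at $s$ for every regular instance. The first-order condition is
$$\gamma=e+\nabla F_t(s),\qquad e\in\partial\ell^L_t(s),\qquad\nabla F_t(s)=\beta E\nabla W_{t+1}(s-\varepsilon_t).\tag{8}$$
By (6) and (8), $\gamma_j=0$ whenever $j\notin L$ and $s_j<\sigma_{jt}$. In particular, $\gamma_j=0$ for all $j\notin L$ in a regular relaxed problem, since $z$ is interior.

For two regular instances $x,x'$ of the same problem, write $\Delta x=x'-x$, and likewise $\Delta s,\Delta z,\Delta\gamma$. Then
$$\Delta x=\Delta s+\bar U\Delta\gamma,\qquad\bar U=\int_0^1U_t(\gamma+\tau\Delta\gamma)\,d\tau.\tag{9}$$

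**Lemma 4.** *Let $\mathcal C$ be a $\bar U$-invariant cone. Suppose that almost surely*
$$\nabla W_{t+1}(s'-\varepsilon_t)-\nabla W_{t+1}(s-\varepsilon_t)\in\mathcal C\Delta s:=\{B\Delta s:B\in\mathcal C\}.$$
*Then $\Delta\gamma\in\mathcal C\Delta x$.*

*Proof.* The mean of an integrable random vector with values in a convex subset of $\mathbb R^J$ lies in that set. So (8) gives $\Delta\gamma=\Delta e+B_0\Delta s$ for some $B_0\in\mathcal C$. Since $\ell_t^L$ is separable and convex, $\Delta e_j\Delta s_j\ge0$ for each $j$.

For $\eta>0$, put $s^\eta=\Delta s+\eta\Delta e$. Then $\Delta e=Ds^\eta$ for some nonnegative diagonal $D$. Put
$$B=D+B_0\in\mathcal C,\qquad\gamma^\eta=Bs^\eta=\Delta\gamma+\eta B_0\Delta e,\qquad x^\eta=s^\eta+\bar U\gamma^\eta.$$
Then $\gamma^\eta=\Phi_{\bar U}(B)x^\eta$. As $\eta\to0$, we have $\gamma^\eta\to\Delta\gamma$ and, by (9), $x^\eta\to\Delta x$. The matrices $\Phi_{\bar U}(B)\in\mathcal C$ lie between $0$ and $\bar U^{-1}$. Any limit point $K$ belongs to $\mathcal C$ and satisfies $\Delta\gamma=K\Delta x$. ∎

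### Proof of Proposition 1

At the solution of any $P^L_t(x)$, there is $\gamma\in\partial(\ell_t^L+F_t)(s)$ such that $z$ minimizes $\rho_t(z)-\gamma\cdot z$ on $Z_t$. If $\zeta_t(\gamma)$ is interior, then $z=\zeta_t(\gamma)$.

(a) By Lemma 1(b), $\gamma$ lies in the first box when $L=\emptyset$, and in the second box in general.

(b) For $L=\emptyset$ we also have $\gamma\in\partial W_t(x)$. We claim that for $\theta\ge0$,
$$W_t(x+\theta\mathbf e_j)-W_t(x)\le n\lambda_j\theta\quad\text{whenever }x_j+\theta\le\sigma_j+(n+1)d_j,$$
where $\mathbf e_j$ is the $j$th unit vector. For $n=0$ this follows from Lemma 1(b), because $z\ge d$ on $Z$. For the inductive step, use at $x+\theta\mathbf e_j$ the $z$ that is optimal at $x$. The current cost in (5) rises by at most $\lambda_j\theta$, and the inventory falls by at least $d_j$. This proves the claim.

Hence $0\le\gamma\le n\lambda$ at all states $x\le\sigma+nd$. This set contains $s-\varepsilon_t$ almost surely, so backward induction gives regularity. ∎

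### Proof of Lemma 2

$\mathcal C(U)$ is a closed convex cone containing the nonnegative diagonal matrices. Let $B\in\mathcal C(U)$. Then $I+UB$ is a Z-matrix. It is similar to $I+U^{1/2}BU^{1/2}$, so its eigenvalues are positive. Therefore $(I+UB)^{-1}\ge0$. It follows that $\Phi_U(B)\ge0$ and that
$$U\Phi_U(B)=I-(I+UB)^{-1}$$
is a Z-matrix.

Finally, $(UK)_{ik}\le0$ is equivalent to $K_{ik}\le\sum_{l\ne i}(-U_{il}/U_{ii})K_{lk}$. For $K\ge0$, this condition weakens as the diversion ratios increase. ∎

### Proof of Theorem 1

*Step 1: shadow prices.* We claim that for every $L$ and any two regular instances of $P_t^L$,
$$\Delta\gamma\in\mathcal C(U_t)\Delta x.\tag{10}$$
Here $\bar U=U_t$. For $t=T$, the hypothesis of Lemma 4 is trivial. For $t<T$, the states $s-\varepsilon_t$ and $s'-\varepsilon_t$ are almost surely regular and differ by $\Delta s$. By induction and Lemma 2, their gradients differ by an element of $\mathcal C(U_{t+1})\Delta s\subseteq\mathcal C(U_t)\Delta s$. Lemma 4 gives (10).

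Since the matrices in the cone are nonnegative, we obtain:

(M) If $x\le x'$ are joined by a segment of regular instances of $P_t^L$, then $\gamma\le\gamma'$.

*Step 2: the policy.* This step uses only (M) and the fact that the Jacobian of $\zeta_t$ is a Z-matrix. The latter implies
$$\gamma\le\gamma'\text{ and }\gamma_j=\gamma_j'\ \Longrightarrow\ z_j\ge z_j'.\tag{11}$$

(a) By (M), $\nabla W_t$ is nondecreasing on $X$. So $W_t$ is supermodular there.

(b) Let $x\le x'$ in $X$. The order quantity at $x$ is $(\sigma_{jt}+z_j-x_j)^+$. If product $j$ is ordered at $x'$, then $s'_j<\sigma_{jt}$, so $\gamma'_j=0$. By (M), $\gamma_j=0$. Then (11) gives $z_j-x_j\ge z_j'-x_j'$.

(c) Let $x^L\in X$ have coordinates $x_j$ for $j\in L$ and $x_j\wedge\underline y_{jt}$ for $j\notin L$. We show that for each list $L$ the algorithm visits, no product of $L$ is ordered at $x^L$. This is trivial for $L=\emptyset$.

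Suppose it holds for $L$, and let $(y,z)$ be the optimal decision at $x^L$. Then $y_L=x_L$, and $y_j=\sigma_{jt}+z_j>x^L_j$ for $j\notin L$. The constraints outside $L$ are slack, so by convexity $(y,z)$ solves the relaxed problem. By (7), it is the solution that the algorithm uses.

If $A=\emptyset$, then $(y,z)$ is feasible at $x\ge x^L$, and hence optimal at $x$.

Otherwise, raise the coordinates $j\in A$ of $x^L$ to $y_j$, and call the result $x''$. The decision $(y,z)$ remains optimal at $x''$, so no product of $L\cup A$ is ordered there. Since $x''\le x^{L\cup A}$, part (b) shows that none is ordered at $x^{L\cup A}$. The list grows at most $J$ times.

(d) For $j\notin L$ we have $\gamma_j=\gamma'_j=0$. Apply (M), (11) and (7). ∎

### Proof of Corollary 1

Let $\Delta x=\theta\mathbf e_k$ with $\theta\ge0$. By (10), $\Delta\gamma\ge0$ and $\Delta z=U_tK\Delta x$ for some $K\in\mathcal C(U_t)$. So $\Delta z_i\le0$ for $i\ne k$. If $\Delta\gamma=0$, then $\Delta z=0$. Otherwise $\Delta\gamma_k\Delta z_k\ge\Delta\gamma\cdot\Delta z>0$, so $\Delta z_k>0$. The statements about prices follow from (1), because an ordered product has $\gamma_j=0$. ∎

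### A Last-Period Formula

Both counterexamples have $T=2$ and $\hat\ell_{j2}(s_j)=\text{const}+\lambda_j(s_j-\sigma_{j2})^+$. Lemma 1 applies in the last period without Assumption 2.

Suppose $\zeta(\gamma)$ is interior and each product satisfies one of the following at the state $x$:

- $\gamma_j=0$ and $x_j-\sigma_{j2}<\zeta_j(\gamma)$;
- $0<\gamma_j<\lambda_j$ and $x_j-\sigma_{j2}=\zeta_j(\gamma)$;
- $\gamma_j=\lambda_j$ and $x_j-\sigma_{j2}>\zeta_j(\gamma)$.

These are sufficient optimality conditions for (5). Let $S$ be the set of products of the second kind. By the implicit function theorem, the same pattern persists near $x$, with only $\gamma_S$ varying. Hence $W_2$ is $C^2$ near $x$, and
$$\nabla W_2(x)=\gamma,\qquad\nabla^2W_2(x)=U(\gamma)(S)^{-1},\tag{12}$$
where the inverse is padded with zeros outside $S$.

### Proof of Theorem 2

*Construction.* Let $z^0=\mu q^0$, $U=U(0)$, $h_j=1$ and $\varepsilon_2=0$. For any $b>(1-\beta)c$ we have $\sigma_2=0$, and $W_2$ does not depend on $b$.

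Take small $\pi,\eta>0$, and put $\pi_1=\pi_3=\pi$ and $\pi_2=1/2$. Let $\xi_1,\xi_2,\xi_3$ be independent. Each $\xi_j$ takes a high value with probability $\pi_j$ and equals $-\eta$ otherwise. The high values are
$$z_1^0+\eta,\qquad z_2^0-\eta^2,\qquad z_3^0+\eta.$$
For $j\ge4$ put $\xi_j=0$. Set $s^\circ=E\xi$ and $\varepsilon_1=s^\circ-\xi$.

Given $\pi$, choose a small ball $Q$ around $q^0$ on which $r$ is strictly concave, $z>0$, and $z_j\ge(1-\pi_j/2)z_j^0$ for $j\le3$. For $j\le3$, the smallest value of $\varepsilon_{j1}$ tends to $-(1-\pi_j)z^0_j$ as $\eta\to0$. So demand is nonnegative on $Q$ for small $\eta$.

*The Hessian of $F_1$.* Let $H$ be the random set of products with high values. If $H$ is $\emptyset$ or $\{2\}$, then (12) holds at $\xi$ with $\gamma=0$ and $S=\emptyset$.

Otherwise, solve $\zeta_H(\gamma)=\xi_H$ with $\gamma=0$ outside $H$. This gives
$$\gamma_H=\eta\,U(H)^{-1}\mathbf 1_{H\setminus\{2\}}+o(\eta).$$
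The matrix $U(H)^{-1}$ is nonnegative. It is positive on the diagonal and wherever $U(H)$ is negative. So $\gamma_H>0$ for small $\eta$, and (12) holds with $S=H$.

Thus $F_1$ is $C^2$ near $s^\circ$ and locally depends only on $s_1,s_2,s_3$. Let $B$ be its $3\times3$ Hessian at $s^\circ$. Letting $\eta\to0$ and then $\pi\to0$,
$$B/\pi\to B^*=\frac\beta2\Big[U(\{1\})^{-1}+U(\{3\})^{-1}+U(\{1,2\})^{-1}+U(\{2,3\})^{-1}\Big].$$
The matrix $B^*$ is positive definite, with $B^*_{13}=0$ and $B^*_{12},B^*_{23}>0$. Therefore
$$\big((B^*)^{-1}\big)_{31}=B^*_{12}B^*_{23}/\det B^*>0.$$
So we can fix $\pi$, and then $\eta$, such that $B$ is positive definite and
$$G=U(\{1,2,3\})+B^{-1}$$
has $G_{31}>0$. Also $G_{11}>0$.

*The first period.* For $j\le3$, $\ell_{j1}$ is linear near $s_j^\circ$, with slope $(1-\beta)c_j+\pi_j-(1-\pi_j)b_j$. Choose $b_j$ so that this slope equals $-\partial_jF_1(s^\circ)\le0$. Then $b_j>(1-\beta)c_j$. For $j\ge4$ take $b_j=(1-\beta)c_j+1$, so that $\ell_{j1}$ has a kink at its unique minimizer $0$.

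For small $\theta$, there is then a unique $s(\theta)$ with $\theta\mathbf e_1\in\partial(\ell_1+F_1)(s(\theta))$, and $s(0)=s^\circ$. Put $y(\theta)=s(\theta)+\zeta(\theta\mathbf e_1)$. The first-order conditions show that $y(0)=y_1^*(\emptyset)$ and that $y(\theta)$ is the unique optimal $y$ of the relaxed problem with $L=\{1\}$ and $x_1=y_1(\theta)$. These problems are regular. Since $y_1'(0)=G_{11}>0$ and $y_3'(0)=G_{31}>0$, part (b) follows.

For (c), fix a small $\theta>0$. Take $x_1=y_1(\theta)$, take $y_3(0)<x_3<y_3(\theta)$, and take the other inventories below both $y(0)$ and $y(\theta)$. The multiplier $\theta\mathbf e_1$ is nonnegative, so $y(\theta)$ is the unique optimal $y$ in (4). It orders product 3. Algorithm 1, however, puts products 1 and 3 on the list in its first step. ∎

### Proof of Lemma 3

Only invariance needs proof. The path $K(\tau)=B(I+\tau UB)^{-1}$, $0\le\tau\le1$, is positive semidefinite, joins $B$ to $\Phi_U(B)$, and solves
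$$\dot K=-KUK.$$

Nagumo's theorem (see Blanchini 1999, Theorem 3.1) says that a closed convex set is forward invariant under a locally Lipschitz vector field if the field lies in the tangent cone at every point of the set. We apply it to the polyhedron of symmetric matrices with $0\le K_{ik}\le a_kK_{kk}$ for $i\ne k$. So we must show that each active constraint has a nonnegative derivative.

These inequalities are linear in $U$, so we may take $U=\mathrm{Diag}(w)-ww^\top$. In the polyhedron, $K_{kk}=0$ forces column $k$ to vanish.

*Case 1: $K_{ik}=0$.* If $K_{ii}$ or $K_{kk}$ is zero, the derivative is zero. Otherwise put $f=K\mathbf e_i/K_{ii}$ and $g=K\mathbf e_k/K_{kk}$. We need $f^\top Ug\le0$.

Here $f_i=g_k=1$ and $f_k=g_i=0$. For $l\ne i,k$ we have $0\le f_l\le a_i$ and $0\le g_l\le a_k$. Let $\bar f=\sum_{l\ne i,k}w_lf_l$ and $\bar g=\sum_{l\ne i,k}w_lg_l$. Then
$$\sum_lw_lf_lg_l\le\min(a_i\bar g,a_k\bar f)\le4\sqrt{w_iw_k\bar f\bar g}\le(w_i+\bar f)(w_k+\bar g)=(w\cdot f)(w\cdot g).$$

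*Case 2: $K_{ik}=a_kK_{kk}$.* If $K_{kk}=0$, the derivative is zero. Otherwise $K_{ik}>0$, so $K_{ii}>0$. Put
$$g=K\mathbf e_k/K_{kk},\qquad f=(K\mathbf e_i-a_kK\mathbf e_k)/K_{ii}.$$
We need $f^\top Ug\ge0$.

For $l\ne k$ write $g_l=a_k\nu_l$, so that $\nu_l\in[0,1]$ and $\nu_i=1$. With $\alpha=K_{ik}/K_{ii}\le a_i$, we have $f_k=0$ and
$$f_l=K_{li}/K_{ii}-\alpha a_k\nu_l\qquad(l\ne k).$$
Define
$$p=\sum_{l\ne k}w_l\nu_l,\qquad n=\sum_{l\ne k}w_l(1-\nu_l),\qquad\omega=w_k/a_k,\qquad m=\omega+p.$$
Then $w\cdot g=a_km$, $\ \tfrac14\le\omega\le\tfrac12$, $\ w_k+p+n\le\tfrac14$, and $m<1$. Using $-m(1-\nu_l)\le\nu_l-m\le1-m$,
$$\begin{aligned}
\frac{f^\top Ug}{a_k}=\sum_{l\ne k}w_lf_l(\nu_l-m)&\ge w_i(1-m)-a_imn-a_ia_kp(1-m)\\
&\ge w_i\big[1-m-4mn-4a_kp(1-m)\big].
\end{aligned}$$
Since $m^2\ge(\tfrac14+p)^2\ge p$, we have $p(1-m)\le\omega m$. Hence $a_kp(1-m)\le w_km$. The bracket is therefore at least
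$$1-m-4m(n+w_k)\ge1-m(2-4p)\ge1-(\tfrac12+p)(2-4p)=4p^2\ge0.\qquad∎$$

### Proof of Theorem 3

By Step 2 of the proof of Theorem 1, it suffices to prove (M). Put
$$R=\varphi(1)/\varphi(7/8)=\tfrac87e^{1/7}<1.32,\qquad\delta=\beta\ln R.$$
Let $\Gamma_{kt}(\xi)$ be the supremum of $0$ and of all values $\partial_kW_u(x'')$, where $t\le u\le T$, $x''$ is regular in period $u$, and $x''_k\le\xi$. It is finite, nondecreasing in $\xi$ and nonincreasing in $t$.

*Step 1: future shadow prices cannot be much larger.* We claim that if $x$ is a regular instance of $P_t^L$, and either $k\notin L$ or $s_k>\sigma_k$, then
$$\Gamma_{kt}(x_k)\le\gamma_k+\delta.\tag{13}$$

We use backward induction on $t$. For such $k$, the term $e_k$ in (8) lies in $\partial\hat\ell_k(s_k)$. In particular $\gamma_k\ge e_k\ge0$.

Suppose a regular state $x''$ of a period $u\ge t$ has $x_k''\le x_k$ and $\gamma_k''>\gamma_k+\delta$. Both no-purchase shares lie in $[7/8,1]$, so (2) gives $z''_k>z_k$. Hence $s_k''<s_k$ and $e_k''\le e_k$.

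If $u=T$, then $\gamma_k''=e_k''\le\gamma_k$, a contradiction. Otherwise, the noise has the same law in periods $t$ and $u$, and the induction hypothesis gives almost surely
$$\partial_kW_{u+1}(s''-\varepsilon)\le\partial_kW_{t+1}(s-\varepsilon)+\delta.$$
By (8), $\gamma_k''\le\gamma_k+\beta\delta$, again a contradiction.

*Step 2: the cone.* We prove the following by backward induction.

> There is $\eta_t>0$ such that any two regular instances of $P^L_t$ with $\|\Delta x\|\le\eta_t$ satisfy $\Delta\gamma\in\mathcal K(a)\Delta x$ for some $a>0$. If $L=\emptyset$, one may take $a_k=4\varphi(1)\,v_k\big(\Gamma_{kt}(x_k\vee x_k')\big)$.

Subdividing a segment into short pieces then gives (M).

All shadow prices lie in a fixed compact box. So the eigenvalues of $\bar U$ in (9) are bounded above and away from zero. By convexity, $\Delta\gamma\cdot\Delta s\ge0$, and hence $\Delta\gamma^\top\bar U\Delta\gamma\le\Delta\gamma\cdot\Delta x$. Thus $\|\Delta\gamma\|$ and $\|\Delta s\|$ are at most a constant times $\|\Delta x\|$. Choose $\eta_t$ so that $\|\Delta\gamma\|\le\beta/20$ and, if $t<T$, $\|\Delta s\|\le\eta_{t+1}$.

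Let $N=\{k\in L:s_k\vee s_k'\le\sigma_k\}$. For $k\notin N$, let $\xi_k=x_k$ if $s_k\ge s_k'$, and $\xi_k=x_k'$ otherwise. Define
$$\theta_k=\begin{cases}\gamma_k\vee\gamma_k'\vee\Gamma_{kt}(\xi_k),&k\notin N,\\ \gamma_k\vee\gamma_k',&k\in N,\end{cases}\qquad a_k=4\varphi(1)\,v_k(\theta_k).$$
Apply (13) to the instance with the larger $s_k$. This gives, for all $k$,
$$\gamma_k\vee\gamma'_k\le\theta_k\le(\gamma_k\vee\gamma'_k)+\delta.$$

We first check that $\mathcal K(a)$ is $\bar U$-invariant. The function $\sum_jv_j(\gamma_j)$ is convex, so $q_0\ge7/8$ on the whole segment from $\gamma$ to $\gamma'$. At any point $\tilde\gamma$ of this segment, $\sum_jw_j\le15/64$ and $0\le\theta_k-\tilde\gamma_k\le\delta+\beta/20$. Hence
$$2\le\frac{a_k}{w_k}=\frac{4\varphi(1)}{(1+q_0)\varphi(q_0)}\,e^{(\theta_k-\tilde\gamma_k)/\beta}\le\frac{32}{15}R^2e^{1/20}<4.$$
By (3), Lemma 3 applies.

We next check the hypothesis of Lemma 4, which is trivial for $t=T$. Let $\tilde s,\tilde s'$ be $s,s'$ with each coordinate $k\in N$ replaced by $\sigma_k$. By Lemma 1(b) and Assumption 2, this changes neither the regularity of the next states nor the gradients of $W_{t+1}$ there. Those gradients vanish in the coordinates $N$.

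By induction, the two gradients differ almost surely by $K(\tilde s'-\tilde s)$, where $K\in\mathcal K(a^\varepsilon)$ and
$$a^\varepsilon_k=4\varphi(1)\,v_k\big(\Gamma_{k,t+1}((\tilde s_k\vee\tilde s_k')-\varepsilon_k)\big).$$
For $k\notin N$, nonnegative demand gives $(s_k\vee s_k')-\varepsilon_k\le\xi_k$, so $a_k^\varepsilon\le a_k$. Now set the rows and columns $N$ of $K$ to zero. The resulting matrix lies in $\mathcal K(a)$ and maps $\Delta s$ to the difference of the gradients.

Lemma 4 therefore gives $\Delta\gamma\in\mathcal K(a)\Delta x$. If $L=\emptyset$, then $\theta_k\le\Gamma_{kt}(x_k\vee x_k')$. Since $\mathcal K(a)$ increases with $a$, the induction is complete. ∎

### Proof of Theorem 4

*Construction.* Take $\beta=\mu=1$, so that $\lambda=h$. Let $\eta>0$ be small. The index $l$ ranges over $\{1,2,3\}$, and $L=\{1,2,3,4\}$. Choose
$$\big(e^{\Theta_j-c_j}\big)_{j=1}^5=C\,(\eta^4/4,\ \eta^4,\ \eta^4,\ 1,\ \eta^4),\qquad e^{h_l}=\eta^{-3},\qquad e^{h_4}=\eta^{-1},\qquad h_5=1.$$
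Take $C$ so large that $q_0\le\eta^5$ for all $\gamma\ge0$.

By (2), $q_j=(1-q_0)v_j/\sum_iv_i$. So on the box $0\le\gamma\le2h$, every share is at least a constant times $\eta^6$. Let $Q$ be a compact convex subset of the open simplex that contains these share vectors in its interior and satisfies a lower bound of the same order. Adding a common constant to $\Theta$ and $c$ makes all costs and prices positive without changing the decisions.

Let $\gamma^l$ have coordinates $h_j-1$ for $j\in\{l,4\}$ and zero elsewhere. At $\gamma^l$:

- $q_l$ is of order $\eta^2$, and $q_l\le\eta^2$;
- $1-q_4$ is of order $\eta^2$;
- the other three shares are of order $\eta^5$.

Let $\xi^l$ equal $\zeta(\gamma^l)$ on $\{l,4\}$ and zero elsewhere. Let $\xi^0=(2\eta^2,2\eta^2,2\eta^2,1,0)$. The random vector $\xi$ equals each $\xi^l$ with probability $\pi=\eta^{9/2}$, and equals $\xi^0$ otherwise. In both periods, the noise has the law of $\varepsilon=E\xi-\xi$.

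Since $0\le\xi^0-\xi^l=O(\eta^2)$, we have $\varepsilon_j\ge-O(\eta^{13/2})$. So demand is nonnegative on $Q$, and Assumption 2 holds. Take $b_j>h_j/\pi$. Then $\sigma_j=\max\varepsilon_j$ and $\hat\ell_j(s_j)=\text{const}+h_j(s_j-\sigma_j)^+$. By Proposition 1(a), every state is regular.

*The Hessian of $F_1$.* Put $s^\circ=\sigma+E\xi$, so that $s^\circ-\varepsilon=\sigma+\xi$.

At $\sigma+\xi^0$, formula (12) holds with $\gamma=(h_L,0)$ and $S=\emptyset$. At $\sigma+\xi^l$, it holds with $\gamma=\gamma^l$ and $S=\{l,4\}$. There, by (3),
$$U(S)^{-1}=\mathrm{Diag}(1/q_j)_{j\in S}+\frac{\mathbf 1\mathbf 1^\top}{q_0^2/(1+q_0)+\sum_{j\notin S}q_j},$$
and the denominator is of order $\eta^5$. So near $s^\circ$, $F_1$ depends only on $s_L$. Its Hessian at $s^\circ$ is
$$B=B_0+\sum_{l=1}^3m_l(\mathbf e_l+\mathbf e_4)(\mathbf e_l+\mathbf e_4)^\top.$$
Here $B_0$ is a positive diagonal matrix that is $O(\eta^{5/2})$, and each $m_l$ is of order $\eta^{-1/2}$.

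*The first period.* Since $s_L^\circ>\sigma_L$, the function $\ell_j$ has slope $h_j$ near $s_j^\circ$ for $j\in L$. Define $\gamma^\circ$ by $\gamma^\circ_5=0$ and
$$\gamma_L^\circ=h_L+\nabla_LF_1(s^\circ)=2h_L-o(1).$$
By (8), $\gamma^\circ$ is the shadow price of the relaxed problem for $L$ at $x_L=s_L^\circ+\zeta_L(\gamma^\circ)$. As $\gamma_L^\circ>0$, this relaxed problem also gives the optimal decision at nearby $x_L$ whenever $x_5$ is low.

From now on, $q$ and $\kappa$ are evaluated at $\gamma^\circ$. As $\eta\to0$, $q_L\to(1,4,4,4)/13$. Differentiating the first-order conditions and using (3) and (7),
$$\nabla_{x_L}\gamma_L=K=\big(\mathrm{Diag}(q_L)+B^{-1}-\kappa q_Lq_L^\top\big)^{-1},\qquad\frac{\partial y_5^*}{\partial x_1}=-\kappa q_5\,(Kq_L)_1.$$

Put $D=\mathrm{Diag}(q_L)^{-1}$. Since $K$ is positive definite, the Sherman–Morrison formula shows that $Kq_L$ is a positive multiple of
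$$(D^{-1}+B^{-1})^{-1}q_L=\mathbf 1-D(D+B)^{-1}\mathbf 1.\tag{14}$$
The vector $(D+B)^{-1}\mathbf 1$ minimizes $\frac12u^\top(D+B)u-\mathbf 1\cdot u$. As $\eta\to0$, we have $m_l\to\infty$ and $B_0\to0$. So this vector converges to the minimizer of $\frac12u^\top D^*u-\mathbf 1\cdot u$ on the line spanned by $n=(1,1,1,-1)$, where $D^*=\frac{13}4\mathrm{Diag}(4,1,1,1)$. That minimizer is $2n/(n^\top D^*n)$.

Hence the first coordinate of (14) tends to $1-8/7<0$. For small $\eta$, therefore, $\partial y_5^*/\partial x_1>0$, and Property D fails. Moreover $K$, which is the Hessian of $W_1$ in $x_L$ when $x_5$ is low, must have a negative off-diagonal entry. So $V_1$ is not submodular. ∎
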